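# EXACT CODERIVATIVES AND AUBIN CRITERIA FOR AMPLY PARAMETERIZED VECTOR VARIATIONAL INEQUALITIES OVER TAME CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Pareto and weak Pareto solution mappings of a finite dimensional parametric vector variational inequality. The operator is locally Lipschitzian, the constraint set is closed, convex and moves continuously, and the ordering cone is pointed and solid. We estimate the coderivative of the weak solution mapping under a qualification condition, and we give a sufficient condition for the Aubin property of both mappings. If the parameterization is ample and the constraints are tame, then the estimate is an equality, the condition is also necessary, and the two mappings have the same exact Lipschitzian bound, which we compute. Tame constraints include all semialgebraic ones, as well as convex inequalities with Lipschitzian gradients and a Slater point. For a fixed polyhedron, the result extends the critical face condition of Dontchev and Rockafellar to vector problems.

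**Keywords.** Aubin property; Coderivative; Critical face condition; Parametric vector variational inequality; Scalarization.

## 1. INTRODUCTION

Let $C\subset R^n$ be a pointed closed convex cone with nonempty interior, let $K:R^l\rightrightarrows R^m$ have closed convex values, and let $F:R^l\times R^m\to\mathscr L(R^m,R^n)$. For a parameter $u$, the parametric vector variational inequality (PVVI) asks for $y\in K(u)$ with
$$F(u,y)(y'-y)\notin -C\setminus\{0\},\quad\forall y'\in K(u).\tag{1.1}$$
Its (Pareto) solution set is denoted by $S(u)$. Replacing $C\setminus\{0\}$ by $\operatorname{int}C$ gives the weak solution set $S^w(u)\supset S(u)$. The model is due to Giannessi [1]. Scalarization, and Hölder stability under strong monotonicity, were studied in [2]. Semicontinuity results can be found in [3, 4].

For $n=1$ the Aubin property of $S$ has an extensive theory. Dontchev and Rockafellar [5] characterized it over polyhedra by the critical face condition, and in [6] they introduced the ample parameterizations for which such tests are necessary. Moving constraints and KKT systems are treated in [7–9]. Coderivatives in parametric vector optimization were studied in [10, 11].

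For the PVVI itself, Xue, Liao, Li and Lu [12, Theorem 4.3] stated a coderivative formula, a sufficient condition for the Aubin property and an exact bound. They do not assume convexity. However, their hypotheses force the reference solution to be an isolated feasible point, and Remark 4.3 shows that these hypotheses cannot all hold together. Another known approach treats the scalarization weight as an additional variable and then eliminates it; see [13, Section 5.2]. This leads to upper estimates, and the resulting stability test can fail for a stable problem (Example 4.1). We know of no earlier necessary and sufficient condition on the data of (1.1) for $n\ge2$.

Our purpose is to give such a condition. For $x=(u,y)\in\operatorname{gph}K$, put
$$W(x):=\{A\in\mathscr L(R^m,R^n)\mid A(K(u)-y)\cap(-\operatorname{int}C)=\emptyset\},\tag{1.2}$$
and put $W(x):=\emptyset$ elsewhere. Then
$$\operatorname{gph}S^w=\{x\mid F(x)\in W(x)\}.\tag{1.3}$$
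We first determine which weights produce normals to $\operatorname{gph}W$. The answer couples the dimension of the face of the dual cone containing the weight with the facial structure of the normal cones to $K(u)$. We then pass from $W$ to $S^w$, and from $S^w$ to $S$, whose graph need not be closed.

The main result is Theorem 4.1. Its sufficiency part holds for locally Lipschitzian $F$ and continuously moving $K$. Its exact formulas and its necessity part need in addition an ample parameterization and tame constraints (Definitions 4.1 and 2.4). Monotonicity of $F$, compactness of $K(u)$, uniqueness of the weight and graphical regularity are not assumed.

For instance, let $C=R^n_+$, let $K$ be a fixed polyhedron, and let the parameterization be ample. Denote the rows of $F$ by $F_i$. Then $S$ has the Aubin property around $\hat x\in\operatorname{gph}S$ if and only if
$$\Big[\,h\in T,\quad F(\hat x)h\le0,\quad \sum_i\xi_i\nabla_yF_i(\hat x)^Th\in T^\circ\Big]\ \Longrightarrow\ h=0$$
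for every weight $\xi$ of $\hat x$ and every difference $T$ of two nested faces of the corresponding critical cone *such that $\xi$ has at most $\dim T$ nonzero entries*. A related observation, for unconstrained multiobjective problems without parameters, is due to Gebken, Peitz and Dellnitz [14]: the boundary of a Pareto critical set is described by subproblems with fewer objectives.

Section 2 collects the tools and definitions. Section 3 computes the coderivative of $W$ and verifies tameness for two classes of constraints. Section 4 contains the main theorem and its explicit forms.

## 2. PRELIMINARIES

All norms are Euclidean, and matrices carry the trace inner product. We write $\mathbb B_r(x)$ for a closed ball, $\Pi_L$ for the orthogonal projector onto a subspace $L$, $T^\circ$ for the negative polar of a cone $T$, and $C^*:=-C^\circ$. The next two definitions follow [15, 16].

**Definition 2.1.** For $z\in\Theta$ and $\varepsilon\ge0$, the set of $\varepsilon$-normals is
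$$\hat N_\varepsilon(z,\Theta):=\Big\{z^*\ \Big|\ \limsup_{z'\to z,\ z'\in\Theta}\frac{\langle z^*,z'-z\rangle}{\|z'-z\|}\le\varepsilon\Big\}.$$
The elements of $\hat N:=\hat N_0$ are the regular normals. The limiting normal cone $N(z,\Theta)$ consists of all limits of $z_j^*\in\hat N_{\varepsilon_j}(z_j,\Theta)$ with $z_j\to z$ in $\Theta$ and $\varepsilon_j\to0$. The coderivative of a mapping $\Phi$ is
$$D^*\Phi(a,b)(b^*):=\{a^*\mid(a^*,-b^*)\in N((a,b),\operatorname{gph}\Phi)\}.$$
The limiting subdifferential of a function $\varphi$ is denoted by $\partial\varphi$.

**Definition 2.2.** A mapping $\Phi$ has the Aubin property around $(\hat a,\hat b)\in\operatorname{gph}\Phi$ if, for some $\kappa\ge0$ and some neighborhoods $U$ of $\hat a$ and $V$ of $\hat b$,
$$\Phi(a')\cap V\subset\Phi(a)+\kappa\|a'-a\|\mathbb B_1(0),\quad\forall a,a'\in U.$$
The infimum of such $\kappa$ is $\operatorname{lip}\Phi(\hat a,\hat b)$. The graph is not required to be closed.

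A vector $z^*$ is a *proximal normal* to $\Theta$ at $z$ if $\langle z^*,z'-z\rangle\le c\|z'-z\|^2$ for some $c>0$ and all $z'\in\Theta$. In that case $z$ is the only nearest point of $\Theta$ to $z+tz^*$ for small $t>0$.

**Proposition 2.1.** ([15, Exercise 6.18 and Corollary 10.50], [16, Corollary 1.15 and Theorem 1.17]) *Let $\Theta$ be closed, let $\Phi$ be single-valued and Lipschitzian around $a$, and let $z=\Phi(a)\in\Theta$.*

(i) *Every element of $N(z,\Theta)$ is a limit of proximal normals at points tending to $z$.*

(ii) *If $z^*=0$ is the only $z^*\in N(z,\Theta)$ with $0\in\partial\langle z^*,\Phi\rangle(a)$, then*
$$N(a,\Phi^{-1}(\Theta))\subset\bigcup_{z^*\in N(z,\Theta)}\partial\langle z^*,\Phi\rangle(a).$$

(iii) *If $\Phi$ is strictly differentiable at $a$ with surjective derivative, then $N(a,\Phi^{-1}(\Theta))=\nabla\Phi(a)^TN(z,\Theta)$. The same formula holds for $\hat N$.*

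**Proposition 2.2.** (Mordukhovich criterion, [15, Theorem 9.40]) *A mapping $\Phi$ with closed graph has the Aubin property around $(a,b)\in\operatorname{gph}\Phi$ exactly when $D^*\Phi(a,b)(0)=\{0\}$. In that case*
$$\operatorname{lip}\Phi(a,b)=\sup\{\|a^*\|\mid a^*\in D^*\Phi(a,b)(b^*),\ \|b^*\|\le1\}.$$

**Proposition 2.3.** (Asplund [17]) *Let $\Theta\subset R^n$ be compact and convex, and let $z$ belong to a face of $\Theta$ of dimension $r<n$. Then there are $z_j\to z$ and $a_j\ne0$ such that $\operatorname{argmin}_\Theta\langle a_j,\cdot\rangle$ contains $z_j$ and has dimension at most $r$.*

The following assumptions are in force throughout.

- **(A1)** The cone $C$ is closed, convex and pointed, and $\operatorname{int}C\neq\emptyset$.
- **(A2)** The mapping $K$ has closed graph and convex values. Whenever $u_j\to u$ in $\operatorname{dom}K$, each point of $K(u)$ is a limit of points of $K(u_j)$.
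- **(A3)** The mapping $F$ is locally Lipschitzian.

All results are local, so (A2) is needed only for parameters near the reference one.

Fix $e\in\operatorname{int}C$. The set of weights $\Delta:=\{\xi\in C^*\mid\langle e,\xi\rangle=1\}$ is a compact convex base of $C^*$. For $x=(u,y)$ define
$$\mathcal N(x):=N(y,K(u)),\qquad\Omega:=\operatorname{gph}\mathcal N,\qquad\Lambda(x,A):=\{\xi\in\Delta\mid-A^T\xi\in\mathcal N(x)\},$$
where $\mathcal N(x)=\emptyset$ if $y\notin K(u)$. Separation of convex sets gives the usual scalarization (cf. [2]):
$$A\in W(x)\iff\Lambda(x,A)\ne\emptyset.\tag{2.1}$$
Since an element of $\operatorname{int}C^*$ is positive on $C\setminus\{0\}$, we also have
$$\big[\zeta\in\operatorname{int}C^*,\ -F(x)^T\zeta\in\mathcal N(x)\big]\ \Longrightarrow\ x\in\operatorname{gph}S.\tag{2.2}$$
By (A2), $\Omega$ is closed. Hence the graphs of $\Lambda$, $W$ and $S^w$ are closed.

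We now grade the normals to $\Omega$ by an integer.

**Definition 2.3.** Let $1\le k\le m$.

(i) A pair $(x^*,-v)$ is a *$k$-normal* at $(x,w)\in\Omega$ if there is a $C^2$ function $\varphi$ with a local maximum relative to $\Omega$ at $(x,w)$ such that $\nabla\varphi(x,w)=(x^*,-v)$ and $\nabla^2_{ww}\varphi(x,w)$ has at least $k$ positive eigenvalues.

(ii) Consider all sequences of $k$-normals $(x_j^*,-v_j)$ at points $(x_j,w_j)$ with $(x_j,w_j,v_j)\to(x,w,v)$. The set of limits of $x_j^*$ is denoted by $D_k^*\mathcal N(x,w)(v)$. The set of limits of $t_jx_j^*$ with $t_j\to0_+$ is denoted by $D_k^\infty\mathcal N(x,w)(v)$.

A $k$-normal is a regular normal, so $D_k^*\mathcal N\subset D^*\mathcal N$. Proposition 3.2 gives a simple description of $D_k^*\mathcal N$ for inequality systems.

Suppose that $\varphi$ is as in (i), and that $w$ lies in the relative interior of a convex set $G\subset\mathcal N(x)$. Then $\nabla^2_{ww}\varphi(x,w)$ is negative semidefinite on the subspace parallel to $G$, and so
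$$\dim G\le m-k.\tag{2.3}$$

**Definition 2.4.** (i) A pair $(x^*,-v)$ is *$\varepsilon$-flat* at $(x,w)\in\Omega$ if
$$\langle x^*,x'-x\rangle-\langle v,w'-w\rangle\le\varepsilon\|x'-x\|\quad\text{for all }(x',w')\in\Omega\text{ near }(x,w).$$

(ii) The mapping $K$ is *tame* at $\hat x\in\operatorname{gph}K$ if the following holds for all $x$ near $\hat x$. Given $1\le k\le m$, a $k$-normal $(x^*,-v)$ at $(x,w)$ and $\varepsilon>0$, there is a quadruple $(x_1,w_1,x_1^*,v_1)$ within distance $\varepsilon$ of $(x,w,x^*,v)$ such that $(x_1^*,-v_1)$ is $\varepsilon$-flat at $(x_1,w_1)\in\Omega$ and
$$\dim\big(\mathcal N(x_1)\cap v_1^\perp\big)\le m-k.$$

This use of the word "tame" is wider than the o-minimal one; see Propositions 3.1 and 3.2.

Since $\mathcal N(x)$ is a convex cone, every regular normal and every $\varepsilon$-flat pair $(x^*,-v)$ at $(x,w)$ satisfies
$$\langle v,w\rangle=0\quad\text{and}\quad\langle v,w'\rangle\ge0,\ \ \forall w'\in\mathcal N(x).\tag{2.4}$$
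Equivalently, $-v$ belongs to the *critical cone* $\mathcal K(x,w):=\mathcal N(x)^\circ\cap w^\perp$.

## 3. CODERIVATIVES OF THE SET-VALUED MAPPING $W$

For $\xi\in\Delta$, let $d(\xi)$ be the dimension of the smallest face of $C^*$ containing $\xi$. The smallest face of $\Delta$ containing $\xi$ then has dimension $d(\xi)-1$. For $C=R^n_+$, $d(\xi)$ is the number of nonzero entries of $\xi$. Put
$$\Gamma_k:=\operatorname{cl}\{(\xi,z)\in\Delta\times C\mid\langle\xi,z\rangle=0,\ d(\xi)\le k\}.$$
The closure is superfluous if $C$ is polyhedral.

Fix $(\hat x,\hat A)\in\operatorname{gph}W$. Write $\hat\Lambda:=\Lambda(\hat x,\hat A)$ and $w_\xi:=-\hat A^T\xi$, and let
$$\mathcal M_k:=\{(\xi,v)\mid\xi\in\hat\Lambda,\ v\in R^m\setminus\{0\},\ (\xi,\hat Av)\in\Gamma_k\}.$$

Let $Z_0$ be the set of limits of sequences $x_j^*$ with the following property: there are $\varepsilon_j\to0_+$ and $(x_j,A_j)\to(\hat x,\hat A)$ in $\operatorname{gph}W$ such that $(x_j^*,0)$ is $\varepsilon_j$-flat at $(x_j,-A_j^T\xi)$ for every $\xi\in\Lambda(x_j,A_j)$. Define
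$$Z:=Z_0\cup\bigcup_{k=1}^m\ \bigcup_{(\xi,v)\in\mathcal M_k}D_k^\infty\mathcal N(\hat x,w_\xi)(v).$$
An $\varepsilon$-flat pair is an $\varepsilon$-normal, and $\Delta$ is compact. Therefore
$$0\in Z\subset\bigcup_{\xi\in\hat\Lambda}D^*\mathcal N(\hat x,w_\xi)(0).\tag{3.1}$$
The cone $Z$ affects stability only when $K$ moves; see Remark 4.2.

**Theorem 3.1.** *One has*
$$N((\hat x,\hat A),\operatorname{gph}W)\subset(Z\times\{0\})\cup\bigcup_{k=1}^m\big\{(x^*,\xi v^T)\mid(\xi,v)\in\mathcal M_k,\ x^*\in D_k^*\mathcal N(\hat x,w_\xi)(v)\big\}.\tag{3.2}$$
*If $K$ is tame at $\hat x$, then (3.2) is an equality.*

The proof uses two lemmas.

**Lemma 3.1.** *Every $(\xi,z)\in\Gamma_k$ is a limit of pairs $(\xi_j,z_j)\in\Delta\times C$ with $\langle\xi_j,z_j\rangle=0$ and $\dim(\Delta\cap z_j^\perp)\le k-1$.*

*Proof.* We may assume that $d(\xi)\le k$. Put $a:=z+e$. Then $\min_\Delta\langle a,\cdot\rangle=1$, and the minimum is attained exactly on $\Delta\cap z^\perp$. For $0<\varepsilon<\|a\|$, let
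$$Q:=\{q\mid\langle a,q\rangle\ge\varepsilon\|q\|\},\qquad\Theta:=\Delta+(Q\cap\mathbb B_1(0)).$$
The dual cone of $Q$ is generated by $\mathbb B_\varepsilon(a)$. The minimizers of $\langle a,\cdot\rangle$ on $\Theta$ again form the set $\Delta\cap z^\perp$. Hence the smallest face of $\Delta$ containing $\xi$ is a face of $\Theta$.

By Proposition 2.3, there are $a_j\ne0$ and $\xi_j+q_j\to\xi$ such that $\xi_j$ and $q_j$ minimize $\langle a_j,\cdot\rangle$ on $\Delta$ and on $Q\cap\mathbb B_1(0)$, respectively, and
$$\dim\operatorname{argmin}_\Delta\langle a_j,\cdot\rangle\le\dim\operatorname{argmin}_\Theta\langle a_j,\cdot\rangle\le k-1.$$
From $\varepsilon\|q_j\|\le\langle a,\xi_j+q_j\rangle-1\to0$ we get $q_j\to0$ and $\xi_j\to\xi$. For large $j$, the point $q_j$ therefore minimizes $\langle a_j,\cdot\rangle$ on all of $Q$, so $a_j$ lies in the dual cone of $Q$. After rescaling, $\|a_j-a\|\le\varepsilon$.

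The vector $z_j:=a_j-\langle a_j,\xi_j\rangle e$ is nonnegative on $\Delta$, so it belongs to $C$. Moreover,
$$\Delta\cap z_j^\perp=\operatorname{argmin}_\Delta\langle a_j,\cdot\rangle,\qquad\limsup_j\|z_j-z\|\le\varepsilon(1+\|\xi\|\|e\|).$$
Since $\varepsilon$ is arbitrary, the lemma follows. □

**Lemma 3.2.** *Let $(x^*,A^*)$ be a proximal normal to $\operatorname{gph}W$ at $(x,A)$.*

(i) *Let $A^*\ne0$, $\xi\in\Lambda(x,A)$ and $k=d(\xi)$. Then $k\le m$ and $A^*=\xi v^T$, where $(\xi,Av)\in\Gamma_k$ and $(x^*,-v)$ is a $k$-normal at $(x,-A^T\xi)$.*

(ii) *Let $A^*=0$. Then either $(x^*,0)$ is a limit of proximal normals with nonzero matrix part at points tending to $(x,A)$, or $(x^*,0)$ is $\varepsilon$-flat at $(x,-A^T\xi)$ for all $\xi\in\Lambda(x,A)$ and all $\varepsilon>0$.*

*Proof.* (i) Let $c>0$ be the constant in the proximal inequality, and put $w:=-A^T\xi$. If $B^T\xi=0$, then $A+B\in W(x)$. So $A^*$ is orthogonal to all such matrices $B$. This means that $A^*=\xi v^T$, with $v\ne0$.

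Take $(x',w')\in\Omega$, $\eta\in\Delta-\xi$ and $B$ with $B^T\xi=0$, and set
$$r:=w'-w+A^T\eta+B^T\eta,\qquad A':=A+B-er^T.$$
Then $-A'^T(\xi+\eta)=w'$, so $A'\in W(x')$. The proximal inequality yields
$$\langle x^*,x'-x\rangle-\langle v,r\rangle\le c\|x'-x\|^2+2c\|B\|^2+2c\|e\|^2\|r\|^2.\tag{3.3}$$

With $\eta=0$ and $B=0$, this shows that $(x^*,-v)\in\hat N((x,w),\Omega)$. Hence $\langle\xi,Av\rangle=0$ by (2.4). Next take $(x',w')=(x,w)$, $B=0$ and $\eta=t(\xi'-\xi)$, and let $t\to0_+$. We get $\langle Av,\xi'\rangle\ge0$ for all $\xi'\in\Delta$. Thus $Av\in C$ and $(\xi,Av)\in\Gamma_k$.

Let $E$ be the $(k-1)$-dimensional subspace parallel to the smallest face of $\Delta$ containing $\xi$. All small $\eta\in E$ belong to $\Delta-\xi$, so $Av\perp E$. Since $E\subset e^\perp$, we have $\xi\notin E$, and the projector $\Pi:=\Pi_{\xi^\perp}$ is injective on $E$. For small $\eta\in E$, choose $B:=-(\Pi\eta)v^T/(4c)$. Then
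$$-\langle v,B^T\eta\rangle-2c\|B\|^2=\frac{\|v\|^2\|\Pi\eta\|^2}{8c},\qquad\|B^T\eta\|=O(\|\eta\|^2).$$
By (3.3), there are $\gamma,c_1>0$ such that
$$\langle x^*,x'-x\rangle-\langle v,w'-w\rangle+\gamma\|\eta\|^2\le c\|x'-x\|^2+c_1\|w'-w+A^T\eta\|^2\tag{3.4}$$
for all $(x',w')\in\Omega$ and all small $\eta\in E$.

Taking $(x',w')=(x,w)$ shows that $A^T$ is injective on $E$. So $L:=A^TE$ is a $(k-1)$-dimensional subspace of $v^\perp$, and $k\le m$. For $w'$ near $w$, insert in (3.4) the vector $\eta\in E$ with $A^T\eta=-\Pi_L(w'-w)$. With $\gamma_1:=\gamma/(1+\|A\|^2)$, we find that
$$\begin{aligned}\psi(x',w'):={}&\langle x^*,x'-x\rangle-\langle v,w'-w\rangle+\gamma_1\|\Pi_L(w'-w)\|^2\\&-c\|x'-x\|^2-c_1\|\Pi_{L^\perp}(w'-w)\|^2\end{aligned}$$
is nonpositive on $\Omega$ near $(x,w)$ and vanishes at $(x,w)$. The same is true of $\varphi:=\psi+\rho\psi^2$ for any $\rho>0$. We have $\nabla\varphi(x,w)=(x^*,-v)$ and
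$$\nabla^2_{ww}\varphi(x,w)=2(\gamma_1\Pi_L-c_1\Pi_{L^\perp}+\rho vv^T).$$
If $\rho\|v\|^2>c_1$, this matrix is positive definite on the $k$-dimensional space $L\oplus Rv$. This proves (i).

(ii) Suppose that the first alternative fails. Choose $t>0$ such that $(x,A)$ is the only nearest point of $\operatorname{gph}W$ to $(x+tx^*,A)$. Let $(x_B,A_B)$ be a nearest point to $(x+tx^*,B)$. As $B\to A$, these points tend to $(x,A)$, and the proximal normals $t^{-1}(x+tx^*-x_B,B-A_B)$ tend to $(x^*,0)$. Hence $A_B=B$ for all $B$ in a ball $U$ around $A$.

It follows that $\theta(B):=\operatorname{dist}^2((x+tx^*,B),\operatorname{gph}W)$ satisfies
$$\theta(B')\le\theta(B)+\|B'-B\|^2,\quad\forall B,B'\in U.$$
So $\theta$ is constant on $U$, with value $t^2\|x^*\|^2$. Consequently,
$$2t\langle x^*,x'-x\rangle\le\|x'-x\|^2\quad\text{whenever }W(x')\cap U\ne\emptyset.$$
If $\xi\in\Lambda(x,A)$ and $(x',w')\in\Omega$ is near $(x,-A^T\xi)$, then $A-e(w'+A^T\xi)^T\in W(x')\cap U$. The second alternative follows. □

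*Proof of Theorem 3.1.* Let $(x^*,A^*)$ be a limit of proximal normals $(x_j^*,A_j^*)$ at points $(x_j,A_j)\to(\hat x,\hat A)$. If infinitely many of them have $A_j^*=0$ and satisfy the second alternative of Lemma 3.2(ii), then $(x^*,A^*)\in Z_0\times\{0\}$.

Otherwise, the first alternative allows us to assume that $A_j^*\ne0$ for all $j$. Apply Lemma 3.2(i) and pass to a subsequence. We obtain $A_j^*=\xi_jv_j^T$ with $d(\xi_j)=k$ constant, $\xi_j\to\xi\in\hat\Lambda$, and $v_j=(A_j^*)^Te\to v$.

- If $v\ne0$, then $(\xi,v)\in\mathcal M_k$, $A^*=\xi v^T$ and $x^*\in D_k^*\mathcal N(\hat x,w_\xi)(v)$.
- If $v=0$, put $t_j:=\|v_j\|$ and assume that $v_j/t_j\to\bar v$. The pairs $(x_j^*,-v_j)/t_j$ are $k$-normals, and $(\xi_j,A_jv_j/t_j)\in\Gamma_k$. Hence $(\xi,\bar v)\in\mathcal M_k$ and $x^*\in D_k^\infty\mathcal N(\hat x,w_\xi)(\bar v)\subset Z$.

This proves (3.2).

We turn to the opposite inclusion. Let $x_j^*,x_j,A_j,\varepsilon_j$ be as in the definition of $Z_0$. Along any sequence tending to $(x_j,A_j)$ in $\operatorname{gph}W$, the weights have a subsequence converging to an element of $\Lambda(x_j,A_j)$. Flatness therefore gives $(x_j^*,0)\in\hat N_{\varepsilon_j}((x_j,A_j),\operatorname{gph}W)$. So $Z_0\times\{0\}$ consists of limiting normals.

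Now let $(\xi,v)\in\mathcal M_k$, and let $(x_j^*,-v_j)$ be $k$-normals at $(x_j,w_j)$ with $(x_j,w_j,v_j)\to(\hat x,w_\xi,v)$. By tameness, after moving the $j$th quadruple by at most $1/j$, we may assume instead that $(x_j^*,-v_j)$ is $(1/j)$-flat at $(x_j,w_j)$ and that
$$G_j:=\operatorname{span}(\mathcal N(x_j)\cap v_j^\perp)$$
has dimension at most $m-k$. Choose $(\xi_j,z_j)\to(\xi,\hat Av)$ by Lemma 3.1. It suffices to find $A_j\to\hat A$ with
$$(x_j^*,\xi_jv_j^T)\in\hat N_{1/j}((x_j,A_j),\operatorname{gph}W).\tag{3.5}$$
Indeed, one then passes to the limit, after multiplying by $t_j$ in the case of $D_k^\infty\mathcal N$.

For large $j$ we have $v_j\ne0$. Put
$$A_j':=\hat A-e(w_j+\hat A^T\xi_j)^T,\qquad A_j'':=A_j'+\frac{(z_j-A_j'v_j)v_j^T}{\|v_j\|^2}.$$
Then $A_j''\to\hat A$. Since $\langle\xi_j,z_j\rangle=0=\langle v_j,w_j\rangle$, the matrix $A=A_j''$ satisfies
$$-A^T\xi_j=w_j,\qquad Av_j=z_j.\tag{3.6}$$

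Let $E_j$ be the subspace parallel to $\Delta\cap z_j^\perp$, and let $H_j:=(G_j+Rv_j)^\perp$. Then $\dim E_j\le k-1\le\dim H_j$ and $\xi_j\notin E_j$. So there is a matrix $B_j$ such that $B_j^T$ annihilates $\xi_j$, takes its values in $H_j$, and is injective on $E_j$. In particular, $B_jv_j=0$.

The map $\Pi_{H_j}(A_j''+\tau B_j)^T$ is injective on $E_j$ for large $\tau$. Its minors are polynomials in $\tau$, so it is injective for all but finitely many $\tau$. Choose such a value $\tau_j$ with $\|\tau_jB_j\|\le1/j$, and put $A_j:=A_j''+\tau_jB_j$. Then $A_j\to\hat A$, and $A_j$ satisfies (3.6).

We claim that $\Lambda(x_j,A_j)=\{\xi_j\}$. If $\xi'$ belongs to this set, then (2.4) and (3.6) give
$$0\le\langle v_j,-A_j^T\xi'\rangle=-\langle z_j,\xi'\rangle\le0.$$
Thus $\xi'-\xi_j\in E_j$ and $A_j^T(\xi'-\xi_j)\in G_j$. Since $G_j\perp H_j$, injectivity yields $\xi'=\xi_j$.

Finally, fix $j$, let $(x',A')\to(x_j,A_j)$ in $\operatorname{gph}W$, and take $\xi'\in\Lambda(x',A')$. By the claim, $\xi'\to\xi_j$ and $w':=-A'^T\xi'\to w_j$. Moreover,
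$$\langle\xi',(A'-A_j)v_j\rangle=-\langle v_j,w'\rangle-\langle\xi',z_j\rangle\le-\langle v_j,w'-w_j\rangle.$$
Replacing $\xi'$ by $\xi_j$ on the left causes an error $o(\|A'-A_j\|)$. By flatness,
$$\langle x_j^*,x'-x_j\rangle+\langle\xi_jv_j^T,A'-A_j\rangle\le\tfrac1j\|x'-x_j\|+o(\|A'-A_j\|).$$
This gives (3.5). □

We next verify tameness for two classes of constraints. The first requires no constraint qualification beyond (A2). Its proof adapts the idea of Drusvyatskiy, Ioffe and Lewis [18] that a generic linear perturbation of a semialgebraic problem has an active manifold.

**Proposition 3.1.** *Suppose that the intersection of $\operatorname{gph}K$ with some ball around $\hat x$ is semialgebraic or, more generally, definable in an o-minimal structure on the real field. Then $K$ is tame at $\hat x$.*

*Proof.* We use two standard facts [19]. Sets given by first-order formulas in definable data are definable, and a definable function on a Euclidean space is $C^2$ on an open dense set.

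*Step 1: a generic tilt.* Let $\varphi$ represent a $k$-normal at $\bar\omega=(x,w)$, with $x$ near $\hat x$. Replace $\varphi$ by its second-order Taylor polynomial minus a small positive multiple of $\|\cdot-\bar\omega\|^2$. Then $\varphi$ is quadratic, $\nabla^2_{ww}\varphi$ still has at least $k$ positive eigenvalues, and $\bar\omega$ is the only maximizer of $\varphi$ on $\Omega_0:=\Omega\cap\mathbb B_r(\bar\omega)$ for some small $r>0$. The compact set $\Omega_0$ is definable, because a normal cone depends on the set only locally.

The function $\theta(p):=\max_{\Omega_0}(\varphi+\langle p,\cdot\rangle)$ is convex and definable, and each maximizer is a subgradient of $\theta$ at $p$. On the open dense set where $\theta$ is $C^2$, the maximizer is thus unique and equals $\omega(p):=\nabla\theta(p)$. Also $\omega(p)\to\bar\omega$ as $p\to0$.

Let $\pi(x',w'):=x'$. Arbitrarily near $0$, we can choose a point $p_1$ with an open neighborhood $U$ on which $\omega$ is $C^1$, takes values in the interior of $\mathbb B_r(\bar\omega)$, and both $\omega$ and $\pi\circ\omega$ have constant rank. By the rank theorem, after shrinking $U$, the set $M:=\omega(U)$ is an embedded $C^1$ manifold, $\omega:U\to M$ is an open map, and $\pi|_M$ has constant rank. Since $\nabla^2\theta(p)$ is symmetric, the normal space of $M$ at $\omega(p)$ is $\ker\nabla^2\theta(p)$. Put
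$$\omega_1=(x_1,w_1):=\omega(p_1),\qquad\nu=(x_1^*,-v_1):=\nabla\varphi(\omega_1)+p_1\in\hat N(\omega_1,\Omega).$$
These are as close to $\bar\omega$ and $\nabla\varphi(\bar\omega)$ as we wish.

*Step 2: the fibers of $\omega$.* Fix $\delta>0$ with $\mathbb B_{2\delta}(p_1)\subset U$. We claim that
$$\omega(p+q)=\omega(p)\quad\text{if }\|p-p_1\|\le\delta,\ \ q\in\ker\nabla^2\theta(p),\ \ \|q\|\le\delta.\tag{3.7}$$
The set $Y$ of all tilts for which $\omega(p)$ is a maximizer is closed and convex. By the rank theorem, $Y\cap U$ is a manifold of dimension $\dim\ker\nabla^2\theta(p)$, with tangent space $\ker\nabla^2\theta(p)$ at $p$. Convexity gives $Y\subset p+\ker\nabla^2\theta(p)$, and so $Y\cap U$ is open in this affine space. Hence $Y\cap\mathbb B_\delta(p)$ is open and closed in the connected set $(p+\ker\nabla^2\theta(p))\cap\mathbb B_\delta(p)$. This proves (3.7).

*Step 3: flatness.* Let $\omega'=(x',w')\to\omega_1$ in $\Omega$. Let $\mu$ be a nearest point of $M$ to $\omega'$, and put $a:=\omega'-\mu$. We can write $\mu=\omega(p)$ with $p\to p_1$, and then $a\in\ker\nabla^2\theta(p)$. If $a\ne0$, apply (3.7) with $q=\delta a/\|a\|$ to get
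$$\varphi(\omega')-\varphi(\mu)+\langle p,a\rangle+\delta\|a\|\le0.$$
So $\langle\nu,a\rangle\le-\frac\delta2\|a\|$ for all $\omega'$ near $\omega_1$.

Since $\pi|_M$ has constant rank, there is $\mu'\in M$ with $\pi\mu'=x_1$ and
$$\|\mu-\mu'\|=O(\|\pi\mu-x_1\|)=O(\|x'-x_1\|+\|a\|).$$
The vector $\nu$ is normal to the $C^1$ manifold $M$ at $\omega_1$, so $\langle\nu,\mu-\mu'\rangle=o(\|\mu-\mu'\|)$. By (2.4), $\langle\nu,\mu'-\omega_1\rangle\le0$. Adding the three estimates gives, for each $\varepsilon>0$,
$$\langle\nu,\omega'-\omega_1\rangle\le\varepsilon\|x'-x_1\|-\tfrac\delta4\|a\|\quad\text{for }\omega'\in\Omega\text{ near }\omega_1.\tag{3.8}$$
Thus $\nu$ is $\varepsilon$-flat at $\omega_1$.

*Step 4: the dimension bound.* The convex set $G:=\mathcal N(x_1)\cap v_1^\perp$ contains $w_1$. Take $w'$ in its relative interior and near $w_1$. For $\omega'=(x_1,w')$, inequality (3.8) forces $a=0$. Hence $\omega'\in M$, so $\omega'$ is a local maximizer on $\Omega$ of some function $\varphi+\langle p,\cdot\rangle$. By (2.3), $\dim G\le m-k$. □

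**Proposition 3.2.** *Let $\hat x=(\hat u,\hat y)$, and suppose that, for $u$ near $\hat u$,*
$$K(u)=\{y\mid g_i(u,y)\le0,\ i=1,\dots,s\},\tag{3.9}$$
*where the $g_i$ are continuous, are convex and differentiable in $y$, and $J:=\nabla_yg$ is locally Lipschitzian in $(u,y)$. Assume either that $J$ is constant, or that there is $y_0$ with $g_i(\hat u,y_0)<0$ for all $i$.*

*Then $K$ is tame at $\hat x$. Moreover, $D_k^*\mathcal N(\hat x,w)$ and $D_k^\infty\mathcal N(\hat x,w)$ do not change if the $k$-normals in Definition 2.3(ii) are replaced by the regular normals to $\Omega$ at points with $\dim\mathcal K(x_j,w_j)\ge k$.*

*Proof.* For $x$ near $\hat x$,
$$\mathcal N(x)=\{J(x)^T\lambda\mid\lambda\ge0,\ \lambda_ig_i(x)=0\text{ for all }i\}.$$
A vector $w\in\mathcal N(x)$ has such a multiplier with $\|\lambda\|\le c\|w\|$, where $c$ does not depend on $x$. For constant $J$, this follows from Carathéodory's theorem. In the other case, it follows from $\langle w,y-y_0\rangle\ge-\sum_i\lambda_ig_i(u,y_0)$.

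The cone $\mathcal N(x)$ is polyhedral, so its smallest face containing $w$ spans $\mathcal K(x,w)^\perp$. By (2.3), a $k$-normal can occur only where $\dim\mathcal K(x,w)\ge k$.

Now let $(x^*,-v)$ be any regular normal at such a point $(x,w)$, and write $\mathcal K:=\mathcal K(x,w)$. Take $h$ in the relative interior of $\mathcal K$, and put $v_\tau:=v-\tau h$ for $\tau>0$. By (2.4), $-v_\tau$ lies in the relative interior of $\mathcal K$. Every element of $\mathcal N(x)$ is nonpositive on $\mathcal K$, so
$$\mathcal N(x)\cap v_\tau^\perp\subset G:=\mathcal K^\perp,\qquad\dim G\le m-k.\tag{3.10}$$

Consider any sequence $(x_j,w_j)\to(x,w)$ in $\Omega$, and put $t_j:=\|x_j-x\|$. Along a subsequence, its multipliers $\lambda_j$ converge to some $\lambda$, and $w=J(x)^T\lambda$. For large $j$, we have $\operatorname{supp}\lambda\subset\operatorname{supp}\lambda_j$, and every constraint active at $x_j$ is active at $x$. Hence
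$$w_j':=J(x_j)^T\lambda\in\mathcal N(x_j),\qquad w_j'':=J(x)^T\lambda_j\in\mathcal N(x).$$
With a constant $\kappa$ independent of the sequence, $\|w_j'-w\|\le\kappa t_j$ and $\|w_j-w_j''\|\le\kappa t_j$ for large $j$. Also
$$w_j-w=(w_j'-w)+(w_j''-w)+(J(x_j)-J(x))^T(\lambda_j-\lambda),$$
and the last term is $o(t_j)$. Use the definition of a regular normal for $(x_j,w_j')$, and use (2.4) and $h\in\mathcal K$ for $w_j''$. This gives
$$\langle x^*,x_j-x\rangle-\langle v,w_j-w\rangle\le o(t_j),\qquad\langle h,w_j-w\rangle\le\kappa\|h\|t_j.$$
The original sequence was arbitrary, so $(x^*,-v_\tau)$ is $\varepsilon$-flat at $(x,w)$ whenever $\varepsilon>\tau\kappa\|h\|$. Together with (3.10), this proves tameness.

It remains to approximate $(x^*,-v)$ by $k$-normals. By flatness and (3.10), the function
$$(x',w')\mapsto\langle x^*,x'-x\rangle-\langle v_\tau,w'-w\rangle-2\varepsilon\|x'-x\|-\|\Pi_G(w'-w)\|^2$$
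has a strict local maximum on $\Omega$ at $(x,w)$. Replace $\|x'-x\|$ by $(\|x'-x\|^2+\delta)^{1/2}$, and add $\delta\|\Pi_{G^\perp}(w'-w)\|^2$. As $\delta\to0_+$, these smooth functions converge locally uniformly, so they have local maximizers on $\Omega$ tending to $(x,w)$. Their gradients at those points are $k$-normals within distance $2\varepsilon+o(1)$ of $(x^*,-v_\tau)$. Let $\tau$ and $\varepsilon$ tend to $0$. □

## 4. CODERIVATIVE AND AUBIN PROPERTY OF THE SOLUTION MAPPINGS

In this section, $\hat x=(\hat u,\hat y)\in\operatorname{gph}S$ and $\hat A=F(\hat x)$. For $P\in\mathscr L(R^m,R^n)$, define
$$\Sigma(P):=\{x\mid F(x)+P\in W(x)\},\qquad\tilde S(P,u):=\{y\mid(u,y)\in\Sigma(P)\}.$$
These two mappings have the same closed graph, and $S^w=\tilde S(0,\cdot)$.

We first relate $S$ to $S^w$. The argument combines the Lyusternik–Graves iteration with the familiar device of moving the weights into $\operatorname{int}C^*$.

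**Proposition 4.1.** (i) *If $\Sigma$ has the Aubin property around $(0,\hat x)$, then $\operatorname{gph}S^w$ and $\operatorname{cl}\operatorname{gph}S$ coincide near $\hat x$.*

(ii) *If $\tilde S$ has the Aubin property around $((0,\hat u),\hat y)$, then $y\in\operatorname{cl}S(u)$ for all $(u,y)\in\operatorname{gph}S^w$ near $\hat x$.*

*Proof.* Fix $\zeta\in\operatorname{int}C^*$, and put $\Psi(x):=e\zeta^TF(x)$. Let the Aubin property of $\Sigma$ hold with a constant $\kappa>0$ and the neighborhoods $\mathbb B_\rho(0)$ and $\mathbb B_{2\rho}(\hat x)$. Let $\beta>0$ bound both the norm and the Lipschitz constant of $\Psi$ on $\mathbb B_{2\rho}(\hat x)$. Take $x_0\in\Sigma(0)\cap\mathbb B_\rho(\hat x)$, and take $t>0$ so small that $t\beta\le\rho$ and $\alpha:=\kappa t\beta\le\frac12\min\{1,\rho\}$.

Starting from $P_0:=0$, put $P_{i+1}:=t\Psi(x_i)$ and choose $x_{i+1}\in\Sigma(P_{i+1})$ with
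$$\|x_{i+1}-x_i\|\le\kappa\|P_{i+1}-P_i\|.$$
By induction, $\|x_{i+1}-x_i\|\le\alpha^{i+1}$, and all iterates stay in $\mathbb B_{2\rho}(\hat x)$. Their limit $x^t$ satisfies $\|x^t-x_0\|\le2\alpha$ and $(I+te\zeta^T)F(x^t)\in W(x^t)$. By (2.1), there is $\xi\in\Delta$ with
$$-F(x^t)^T(\xi+t\zeta)\in\mathcal N(x^t).$$
By (2.2), $x^t\in\operatorname{gph}S$. Letting $t\to0_+$ gives $x_0\in\operatorname{cl}\operatorname{gph}S$. Since $\operatorname{gph}S^w$ is closed and contains $\operatorname{gph}S$, this proves (i).

Under the assumption of (ii), all the iterates can be chosen with the same $u$-component as $x_0$. This proves (ii). □

The next notion is modeled on [6].

**Definition 4.1.** The parameterization is *ample* at $\hat x$ if $F$ is strictly differentiable at $\hat x$ and the parameter splits as $u=(p,q)$, where $K(p,q)$ does not depend on $p$ near $\hat u$ and $\nabla_pF(\hat x)$ maps onto $\mathscr L(R^m,R^n)$. The block $q$ may be absent.

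The model case is $F=F_0(q,y)+p$, with $F_0$ of class $C^1$ and $p$ a matrix parameter.

Put $f_\xi(x):=F(x)^T\xi$, and define
$$\mathcal R:=\bigcup_{k=1}^m\ \bigcup_{(\xi,v)\in\mathcal M_k}\big[\partial\langle v,f_\xi\rangle(\hat x)+D_k^*\mathcal N(\hat x,w_\xi)(v)\big]\subset R^l\times R^m.$$

**Theorem 4.1.** *Let (A1)–(A3) hold, and let $\hat y\in S(\hat u)$.*

(i) *If $0\notin\mathcal R$, then $\operatorname{gph}S^w$ coincides with $\operatorname{cl}\operatorname{gph}S$ near $\hat x$ and, for every $y^*\in R^m$,*
$$D^*S^w(\hat u,\hat y)(y^*)\subset\{u^*\mid(u^*,-y^*)\in\mathcal R\cup Z\}.\tag{4.1}$$

(ii) *If*
$$\mathcal R\cap(R^l\times\{0\})=\emptyset\quad\text{and}\quad Z\cap(R^l\times\{0\})=\{0\},\tag{4.2}$$
*then $S$ and $S^w$ have the Aubin property around $(\hat u,\hat y)$, and*
$$\operatorname{lip}S(\hat u,\hat y)=\operatorname{lip}S^w(\hat u,\hat y)\le\sup\{\|u^*\|\mid(u^*,-y^*)\in\mathcal R\cup Z,\ \|y^*\|\le1\}.\tag{4.3}$$

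(iii) *Suppose that $K$ is tame and the parameterization is ample at $\hat x$. Then $0\notin\mathcal R$, the inclusion (4.1) is an equality, and the following are equivalent:*

- (a) *$S$ has the Aubin property around $(\hat u,\hat y)$;*
- (b) *$S^w$ has the Aubin property around $(\hat u,\hat y)$;*
- (c) *condition (4.2) holds.*

*When these hold, (4.3) is an equality.*

*Proof.* (i) By (1.3), $\operatorname{gph}S^w$ is the preimage of $\operatorname{gph}W$ under $\Phi(x):=(x,F(x))$. For $(x^*,A^*)\in N((\hat x,\hat A),\operatorname{gph}W)$, we have
$$\partial\langle(x^*,A^*),\Phi\rangle(\hat x)=x^*+\partial\langle A^*,F\rangle(\hat x).$$
Note that $\langle\xi v^T,F\rangle=\langle v,f_\xi\rangle$. By Theorem 3.1, the displayed set lies in $\mathcal R$ if $A^*\ne0$, and it equals $\{x^*\}\subset Z$ if $A^*=0$. Since $0\notin\mathcal R$, Proposition 2.1(ii) applies and gives (4.1).

Similarly, $\operatorname{gph}\Sigma$ is the preimage of $\operatorname{gph}W$ under $(P,x)\mapsto(x,F(x)+P)$. The corresponding subdifferential is $\{A^*\}\times(x^*+\partial\langle A^*,F\rangle(\hat x))$, so the qualification condition of Proposition 2.1(ii) always holds. Thus
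$$(P^*,r)\in N((0,\hat x),\operatorname{gph}\Sigma)\ \Longrightarrow\ r\in\mathcal R\ \text{ or }\ (P^*,r)\in\{0\}\times Z.\tag{4.4}$$
Taking $r=0$ and using Proposition 2.2, we see that $\Sigma$ has the Aubin property around $(0,\hat x)$. Proposition 4.1(i) gives the statement about the closure.

(ii) Take $r=(u^*,0)$ in (4.4). By (4.2) and Proposition 2.2, $\tilde S$ has the Aubin property, and hence so does $S^w$. The inequality in (4.3) follows from (4.1) and Proposition 2.2.

Let $\kappa'>\kappa>\operatorname{lip}S^w(\hat x)$. Take $u\ne u'$ near $\hat u$ and $y'\in S(u')$ near $\hat y$. There is $y\in S^w(u)$ with $\|y-y'\|\le\kappa\|u-u'\|$. By Proposition 4.1(ii), there is then $y''\in S(u)$ with $\|y''-y'\|\le\kappa'\|u-u'\|$. So $S$ has the Aubin property, and $\operatorname{lip}S(\hat x)\le\operatorname{lip}S^w(\hat x)$.

For the reverse inequality we use only (i). Suppose that $S$ has the Aubin property with a constant $\kappa$. Let $(u',y')\in\operatorname{gph}S^w$ be near $\hat x$, and let $u$ be near $\hat u$. Choose $(u_j,y_j)\to(u',y')$ in $\operatorname{gph}S$, and choose $\tilde y_j\in S(u)$ with $\|\tilde y_j-y_j\|\le\kappa\|u-u_j\|$. A cluster point $y$ of $(\tilde y_j)$ belongs to $S^w(u)$ and satisfies $\|y-y'\|\le\kappa\|u-u'\|$. Hence $S^w$ has the Aubin property with the constant $\kappa$.

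(iii) Near $\hat x$, the set $W(p,q,y)$ does not depend on $p$. So every normal $(x^*,A^*)$ to $\operatorname{gph}W$ at $(\hat x,\hat A)$ has zero $p$-component. The map $(p,q,y)\mapsto(q,y,F(p,q,y))$ has a surjective derivative at $\hat x$. Proposition 2.1(iii) and the equality in Theorem 3.1 give
$$N(\hat x,\operatorname{gph}S^w)=\{x^*+\nabla F(\hat x)^TA^*\mid(x^*,A^*)\in N((\hat x,\hat A),\operatorname{gph}W)\}=\mathcal R\cup Z.$$
Thus (4.1) is an equality.

The $p$-component of an element of $\mathcal R$ has the form $\nabla_pF(\hat x)^T(\xi v^T)$ with $\xi v^T\neq0$. It is nonzero because $\nabla_pF(\hat x)$ is surjective. Hence $0\notin\mathcal R$, and (4.2) is equivalent to $D^*S^w(\hat u,\hat y)(0)=\{0\}$. Proposition 2.2 now gives (b)$\Leftrightarrow$(c) and equality in (4.3). Part (ii) gives (c)$\Rightarrow$(a), and the last paragraph of its proof gives (a)$\Rightarrow$(b). □

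**Remark 4.1.** If $\operatorname{gph}S$ is locally closed, as it is in the setting of [12], and $0\notin\mathcal R$, then the graphs of $S$ and $S^w$ coincide near $\hat x$. Formula (4.1) then concerns $D^*S$ itself. In general, it concerns the graphical closure of $S$.

**Remark 4.2.** By (3.1) and Proposition 2.2, the condition on $Z$ in (4.2) holds whenever $u\mapsto\operatorname{gph}N(\cdot,K(u))$ has the Aubin property around $(\hat u,(\hat y,w_\xi))$ for every $\xi\in\hat\Lambda$. If $K$ is constant, then $Z\subset\{0\}\times R^m$. In that case $Z$ can be omitted from (4.2) and (4.3), with the convention $\sup\emptyset=0$.

We now make the criterion explicit. Let $\mathcal T$ be the set of triples $(\xi,T,h)$ such that

- $\xi\in\hat\Lambda$;
- $T=G_1-G_2$ for some nonempty faces $G_2\subset G_1$ of $\mathcal K(\hat x,w_\xi)$;
- $h\in T\setminus\{0\}$ and $(\xi,-\hat Ah)\in\Gamma_{\dim T}$.

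Here $\langle\xi,\hat Ah\rangle=0$ holds automatically, because $T\subset w_\xi^\perp$. For polyhedral $C$, the condition involving $\Gamma_{\dim T}$ therefore reads
$$\hat Ah\in-C\quad\text{and}\quad d(\xi)\le\dim T.$$

**Corollary 4.1.** *Let $K$ be a fixed convex polyhedron, and let the parameterization be ample at $\hat x$. Then $S$, or equivalently $S^w$, has the Aubin property around $\hat x$ if and only if*
$$\nabla_yf_\xi(\hat x)^Th\notin T^\circ\quad\text{for all }(\xi,T,h)\in\mathcal T.\tag{4.5}$$
*In that case, with $\sup\emptyset=0$,*
$$\operatorname{lip}S(\hat x)=\sup\big\{\|\nabla_uf_\xi(\hat x)^Th\|\ \big|\ (\xi,T,h)\in\mathcal T,\ \operatorname{dist}(\nabla_yf_\xi(\hat x)^Th,T^\circ)\le1\big\}.$$

*Proof.* We use two facts from [5, proof of Theorem 2]. First, the regular normal cone to $\operatorname{gph}N(\cdot,K)$ at a point with critical cone $T$ is $T^\circ\times T$. Second, on every sufficiently small neighborhood of $(\hat y,w_\xi)$ in this graph, the critical cones are exactly the differences $G_1-G_2$ described above.

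By Proposition 3.2, $K$ is tame, and $D_k^*\mathcal N(\hat x,w_\xi)(-h)$ is the union of the sets $\{0\}\times T^\circ$ over those differences $T$ with $h\in T$ and $\dim T\ge k$. Since $\Gamma_k$ increases with $k$,
$$\mathcal R=\bigcup_{(\xi,T,h)\in\mathcal T}\big[-\nabla f_\xi(\hat x)^Th+\{0\}\times T^\circ\big].$$
Apply Theorem 4.1(iii) and Remark 4.2. □

For $n=1$ and $C=R_+$, condition (4.5) is the critical face condition of [5]. The same test covers moving nonlinear constraints once their curvature is included. The normal cone computation in the next proof is the standard one from the scalar theory (cf. [7]).

**Corollary 4.2.** *Let $K$ be given by (3.9), with $g_i$ of class $C^2$ and convex in $y$. Assume that the gradients $\nabla_yg_i(\hat x)$ of the active constraints are linearly independent, and that the parameterization is ample at $\hat x$. For $\xi\in\hat\Lambda$, let $\lambda_\xi$ be the unique multiplier of $w_\xi$, and put $L_\xi(x):=f_\xi(x)+J(x)^T\lambda_\xi$. Then $S$, or equivalently $S^w$, has the Aubin property around $\hat x$ if and only if*
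$$\nabla_yL_\xi(\hat x)^Th\notin T^\circ\quad\text{for all }(\xi,T,h)\in\mathcal T.$$

*Proof.* Linear independence yields a Slater point, so Proposition 3.2 applies. Inactive constraints do not affect $\mathcal N$ near $\hat x$, so we may assume that $g(\hat x)=0$.

For $x$ near $\hat x$, the $C^1$ embedding $(x,\lambda)\mapsto(x,J(x)^T\lambda)$ carries the set
$$\{(x,\lambda)\mid g(x)\le0,\ \lambda\ge0,\ \langle\lambda,g(x)\rangle=0\}$$
onto $\Omega$, and $(x,\lambda)\mapsto(g(x),\lambda)$ has a surjective derivative. Put $I_1:=\{i\mid\lambda_i>0\}$ and $I_2:=\{i\mid g_i(x)=0\}$. By Proposition 2.1(iii), a pair $(x^*,h)$ is a regular normal to $\Omega$ at $(x,J(x)^T\lambda)$ exactly when $h$ lies in the critical cone
$$\{h\mid(J(x)h)_i=0\text{ for }i\in I_1,\ \ (J(x)h)_i\le0\text{ for }i\in I_2\setminus I_1\}\tag{4.6}$$
and
$$x^*=-\nabla\langle\lambda,J(\cdot)h\rangle(x)+\nabla g(x)^T\mu$$
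for some $\mu$ with $\mu_i\ge0$ on $I_2\setminus I_1$ and $\mu_i=0$ outside $I_2$.

The cone (4.6) has dimension $m-|I_1|$. The index pairs that occur arbitrarily near $(\hat x,\lambda_\xi)$ are exactly those with $\operatorname{supp}\lambda_\xi\subset I_1\subset I_2$. By linear independence, the corresponding cones (4.6) converge as $x\to\hat x$, and their limits are exactly the cones $T=G_1-G_2$.

By Proposition 3.2, $\mathcal R$ thus consists of the vectors
$$-\nabla L_\xi(\hat x)^Th+\nabla g(\hat x)^T\mu,\qquad(\xi,T,h)\in\mathcal T,$$
with $\mu$ subject to the sign conditions belonging to $T$. For these $\mu$, the vector $J(\hat x)^T\mu$ ranges over $T^\circ$. So the first condition in (4.2) is the stated one.

By (3.1), each element of $Z$ has the form $\nabla g(\hat x)^T\mu$. If its $y$-component vanishes, then $\mu=0$. The second condition in (4.2) therefore holds, and Theorem 4.1(iii) applies. □

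The next example shows that the restriction $d(\xi)\le\dim T$ cannot be dropped, and that it is not enough to test the extreme weights.

**Example 4.1.** Let $C=R^2_+$, $e=(1,1)$, $K=R^m$ and $u=(a,b)\in R^m\times R^m$. Let $F(u,y)$ have the rows $(y-a)^T$ and $(b-y)^T$, and take $\hat x=0$. The parameterization is ample, and
$$\hat A=0,\qquad\hat\Lambda=\Delta,\qquad T=R^m,\qquad\nabla_yf_\xi=(\xi_1-\xi_2)I.$$
The last matrix is singular only for $\bar\xi=(\frac12,\frac12)$, and $d(\bar\xi)=2$. By Corollary 4.1, $S$ has the Aubin property around $0$ if and only if $m=1$, and then $\operatorname{lip}S(0)=1$.

For $m=1$, one has $S^w(u)=\{y\mid(y-a)(y-b)\ge0\}$, and $S(u)$ is the interior of this set. So $\operatorname{gph}S$ is not locally closed. The scalarized system in the variables $(y,\xi)$ does not have the Aubin property at $(0,\bar\xi)$. Indeed, for $u=(t,-t)$ it reads $(\xi_1-\xi_2)y=t$, and its solutions stay at a distance of order at least $\sqrt{|t|}$ from $(0,\bar\xi)$.

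For $m\ge2$, each row separately defines a nonsingular linear equation. Yet $S(0)=R^m$, while $S(u)$ lies in a line whenever $a\ne b$.

**Remark 4.3.** Assumptions (A1)–(A3) are not all made in [12], but they exclude no instance of [12, Theorem 4.3]. That theorem assumes that $\hat A$ is injective, that $0$ is isolated in $\hat A(K(\hat u)-\hat y)$, and that $K(u)\subset K(\hat u)$ for $u$ near $\hat u$. Then $\hat y$ is isolated in $K(\hat u)$, and $\operatorname{gph}K\subset R^l\times\{\hat y\}$ near $\hat x$. Hence
$$\{0\}\times R^m\subset N(\hat x,\operatorname{gph}K).$$
Choose $z^*$ with $\hat A^Tz^*\ne0$. The vector $(0,-\hat A^Tz^*)$ belongs both to
$$D^*F(\hat x)(0)+\big(D^*K(\hat u,\hat y)(\hat A^Tz^*),\,-\hat A^Tz^*\big)$$
and to $-N(\hat x,\operatorname{gph}K)\setminus\{0\}$. Condition (4.9) of [12] requires these two sets to be disjoint. So the hypotheses of that theorem cannot hold together for $m\ge1$.
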